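# Unicycle Parking by Static Polar Feedback: Exactly Which Compact or Sector Sets of Input Gains Can Be Tolerated

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the unicycle in polar coordinates with unknown gains $b_1,b_2$ on its forward and angular velocities. The inverse optimal laws of Kim, Todorovski, and Krstić tolerate all positive gains but give up exponential convergence. We determine how far this margin can be extended by static feedback. Let the set of gains be compact, or a finite union of sectors that are closed away from the axes. One continuous static feedback is globally asymptotically stabilizing for the whole set if and only if no gain vanishes and no two gain vectors are negative multiples of each other. In that case a smooth static feedback achieves global exponential stability in the polar metric, with overshoot factor arbitrarily close to one and rate proportional to $\min\{|b_1|,|b_2|\}$. In particular, both magnitudes and the sign of either actuator may be unknown. We also show that a common Lyapunov function, or an exponential stabilizer that is Lipschitz up to zero range, cannot cover more than one quadrant. The construction uses convex integration and is not in closed form.

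## I. Introduction

In polar coordinates the unicycle can be parked by continuous static feedback [3], [4], with strict control Lyapunov functions (CLFs) on four state spaces [2]. From these CLFs, Kim, Todorovski, and Krstić [1] derive inverse optimal laws that remain stabilizing when the inputs are multiplied by arbitrary $b_1,b_2>0$. They attribute this margin to the absence of drift.

The absence of drift also imposes a limit. Replacing $b=(b_1,b_2)$ by $-b$ runs every closed loop backward in time, so no static feedback serves both. We prove that, for compact sets of nonzero gains and for finite unions of sectors, there is no other limit. For example, one smooth feedback parks exponentially for both $b=(1,1)$ and $b=(-1,-1.001)$.

### A. Related works

*a) Gain margins for parking.* The inverse optimal and adaptive laws of [1, Thms. 3, 4] cover the positive quadrant. The former are not exponentially stabilizing [1, Sec. IV-C], while the exponential designs of [4] and [1, Thms. 1, 2] assume known gains. The recent extension to spatial vehicles [5] also obtains its margins for positive gains from a common CLF.

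*b) Unknown control directions.* Unknown signs are usually handled by adaptation [6], or by oscillation in time, as in [7] and in the hybrid designs of [8]. These controllers have an internal state or a clock. A closer precedent is Drakunov's periodic switching function [9], which offers a trapping surface to each sign of the gain. Example 1 and the captures of Section IV build on that idea.

*c) Simultaneous stabilization.* For countable families of stabilizable systems, Ho-Mock-Qai [10] constructs continuous static feedback that gives Lyapunov stability, and obtains asymptotic stability for certain pairs. Our families are uncountable, may be unbounded, and may contain nearly time-reversed plants.

*d) Convex integration.* Changing a derivative through small, rapid oscillations, and iterating in different directions, is Gromov's method [11, Sec. 2.4]. Lemma 1 is a version of its basic step, which we prove in full. The new ingredient is the finite sequence of steps in Section V, which separates the plants and then reverses selected ones.

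### B. Contributions and Organization

*a) Obstructions.* Section III gives the time-reversal condition. It also shows that the quadrant obtained in [1] is the most that a common proper Lyapunov function can certify.

*b) Gain-robust redesign.* Sections IV and V develop a redesign for driftless systems with two independent input fields. It produces one feedback, together with a separate Lyapunov function for each of finitely many sectors of gains.

*c) Exact gain margin.* Section VI proves the characterization for compact sets and finite unions of sectors, on all four state spaces of [1]. The admissible sets include half-planes with the axes removed, and these cannot be enlarged.

## II. Unicycle in Polar Coordinates

We use the uncertain model of [1, Sec. V],
$$
\dot\rho=-b_1v\cos\gamma,\qquad
\dot\delta=b_1\frac v\rho\sin\gamma,\qquad
\dot\gamma=b_1\frac v\rho\sin\gamma-b_2\omega. \tag{1}
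$$
Here $\rho$ is the range, $\delta$ the polar angle, and $\gamma$ the line-of-sight angle. The heading $\theta=\delta-\gamma$ obeys $\dot\theta=b_2\omega$. Write $\Xi=(\rho,\delta,\gamma)$ and $\underline b=\min\{|b_1|,|b_2|\}$.

*a) State spaces and stability notions.* Each angle ranges over either $\mathbb R$ or $(-\pi,\pi)$. Fix any of the four resulting sets $\mathcal T$ and put $\mathcal S=\{\rho>0\}\times\mathcal T$. Let $\Delta(\delta)=\delta$ if $\delta$ is unrestricted and $\Delta(\delta)=2\tan(\delta/2)$ otherwise. Define $\Gamma(\gamma)$ in the same way. We use the Euclidean version of the metric in [1],
$$
\|\Xi\|=(\rho^2+\Delta^2+\Gamma^2)^{1/2}.
$$

**Definition 1.** A *static feedback* is a continuous map $(v,\omega):\mathcal S\to\mathbb R^2$. It is *globally asymptotically stabilizing (GAS) for $b$* if all solutions of (1) exist in $\mathcal S$ for $t\ge0$ and satisfy $\|\Xi(t)\|\le\beta_b(\|\Xi(0)\|,t)$ for some $\beta_b\in\mathcal{KL}$. It is *globally exponentially stabilizing (GES)* if one can take $\beta_b(r,t)=Kre^{-at}$ with $a>0$.

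**Definition 2.** A *sector* is a set
$$
\mathcal K(\sigma,I)=\{b:\ \sigma b_1>0,\ b_2/b_1\in I\},
$$
where $\sigma=\pm1$ and $I$ is a nonempty, relatively closed subinterval of $(0,\infty)$ or of $(-\infty,0)$. Two gain vectors are *opposite* if one is a negative multiple of the other.

Every open quadrant is a sector. Two sectors contain an opposite pair exactly when their signs $\sigma$ differ and their intervals meet.

*b) Roadmap.* Necessity is Theorem 1. Sufficiency proceeds through Lemmas 1 and 2 to the abstract Theorem 3, which is applied to (1) in Theorem 4.

## III. Limits on the Gain Margin

### A. Time reversal

The reversibility of driftless systems is classical. We record its consequence for (1).

**Theorem 1.** *If a static feedback is GAS for $b$, then $b_1b_2\ne0$, and the feedback is not GAS for any vector opposite to $b$.*

*Proof.* If $b_1=0$, then $\rho$ is constant. If $b_2=0$, then $\theta$ is constant. Now suppose the feedback is also GAS for $b'=-cb$ with $c>0$. If $\Xi$ is a solution for $b$, then $\Xi(T-ct)$ is a solution for $b'$ on $[0,T/c]$. Hence $0<\|\Xi(0)\|\le\beta_{b'}(\|\Xi(T)\|,0)$, and the right side tends to zero as $T\to\infty$. ∎

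### B. Common CLFs and regular feedback

**Theorem 2.** *Fix a static feedback and two gain vectors $b,b'$.*

1. *Suppose $V\in C^1(\mathcal S)$ tends to infinity as $\|\Xi\|\to\infty$, and $\dot V<0$ on $\mathcal S$ for both gains. Then $b,b'$ lie in the same open quadrant.*
2. *Suppose $(v/\rho,\omega)$ has a locally Lipschitz extension to $\{\rho\ge0\}\times\mathcal T$. If the feedback is GAS for both gains, then $b_1b_2b_1'b_2'>0$. If it is GES for both, they lie in the same open quadrant.*

*Proof.* 1) Since $\dot V$ is linear in the gain, it is negative for every gain on the segment $[b,b']$. If the conclusion fails, this segment meets an axis. When the first gain is zero, $\dot V$ vanishes at a minimizer of $V(1,0,\cdot)$. When the second is zero, the vector field is tangent to the curve $(1/\sin\gamma,\gamma,\gamma)$, $0<\gamma<\pi$. The function $V$ has a minimum on this curve, and there $\dot V=0$.

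2) Put $u=v/\rho$. By continuous dependence, the stability estimate extends to the invariant plane $\rho=0$. In the coordinates $(\delta,\theta)$, the field on that plane is $(b_1u\sin\gamma,\ b_2\omega)$. An asymptotically stable equilibrium of a locally Lipschitz planar field has index $1$ [12, Sec. 52]. Passing from $b$ to $b'$ multiplies the index by $\operatorname{sgn}(b_1b_2b_1'b_2')$, so this sign is positive. Finally, $\frac{d}{dt}\ln\rho\to-b_1u(0)$ along solutions. Exponential convergence therefore requires $b_1u(0)>0$, and likewise $b_1'u(0)>0$. ∎

Regularity at $\rho=0$ is not part of Definition 1, here or in [1]. The next example shows how dropping it helps.

**Example 1 (Unknown steering sign).** On $|\gamma|<\pi/2$, take
$$
\Phi=\frac{\delta+\tan\gamma}{\rho},\qquad v=\rho\cos^2\Phi,\qquad \omega=\rho\sin\Phi,
$$
and let $b_1>0$, $b_2\ne0$. Where $\cos\Phi=0$ we have $\dot\Phi=-b_2\sin\Phi/\cos^2\gamma$. These levels are one-way barriers of alternating orientation, so $|\Phi(t)-\Phi(0)|\le2\pi$ for either sign of $b_2$.

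With $s=\ln(\rho(0)/\rho)$, we have $0\le\dot s\le b_1$ and $\frac d{dt}(\delta/\rho)=\dot s\,\Phi$. Thus $\delta$ and $\tan\gamma$ are $O((1+s)e^{-s})$, and solutions are complete. If $\rho$ had a positive limit, the limit set would contain a solution with $\cos\Phi\equiv0$, although $\dot\Phi\ne0$ there. Hence $\Xi(t)\to0$.

The example relies on $\rho$ being monotone. This fails for large $\gamma$ and for an unknown sign of $b_1$, where we will need several nested families of traps.

## IV. Layering and Capture

Let $M$ be a smooth manifold with smooth, pointwise independent vector fields $G_1,G_2$, and write $Dw=(G_1w,G_2w)$. For $w:M\to\mathbb R^m$, apply $D$ to each component. For $h\in\mathbb R^m$ and $n\in\mathbb R^2$, put $h\otimes n=(h_jn)_{j=1}^m$.

An element $q=(q_j)\in(\mathbb R^2)^m$ represents the Lie derivatives of $m$ Lyapunov functions, one for each sector. In Sections IV and V, angles are in degrees and $e(\alpha)=(\cos\alpha,\sin\alpha)$.

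### A. One family of layers

Fix $n\ne0$. Let $C_s\subset(\mathbb R^2)^m$, $s\in[0,1]$, be convex sets such that $\{(s,q):q\in C_s\}$ is relatively open. Define
$$
H_s(q)=\{h:\ q+h\otimes n\in C_s\},
$$
$$
\mathcal P=\Big\{q:\ H_s(q)\ne\emptyset\text{ for all }s,\ \ 0\in\operatorname{conv}\bigcup_sH_s(q)\Big\}.
$$
The set $\mathcal P$ is open: its first condition persists by compactness of $[0,1]$, and its second is witnessed by finitely many points. Since $H_s(q+h\otimes n)=H_s(q)-h$, we also have
$$
q\in\mathcal P,\quad h\in\operatorname{conv}\bigcup_sH_s(q)
\quad\Longrightarrow\quad q+h\otimes n\in\mathcal P. \tag{2}
$$

**Lemma 1 (Layering).** *Let $Z\subset U\subset M$, with $Z$ closed and $U$ open in $M$. Let $q:U\to\mathcal P$ and $s:U\to[0,1]$ be continuous, with $q(x)\in C_{s(x)}$ on $U\setminus Z$. For every $\epsilon>0$ there are a smooth $w:U\to\mathbb R^m$ and a continuous $\tilde s:U\to[0,1]$ such that*
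$$
|w|<\epsilon,\qquad q+Dw\in C_{\tilde s}\quad\text{on }U.
$$
*Moreover, $(w,\tilde s)=(0,s)$ outside a subset of $U$ that is closed in $M$.*

*Proof.* Near any point there is a smooth *phase* $\Phi$ with $D\Phi=\varphi n$ and $\varphi\ne0$. Indeed, the flow-box theorem gives a first integral of $-n_2G_1+n_1G_2$ whose derivative along $n_1G_1+n_2G_2$ is nonzero.

We first treat one patch. Suppose $q\in C_s$ on a relatively closed set $Q\subset U$. Let $\chi:U\to[0,1]$ be smooth, with compact support in the domain of a phase. We will obtain the required inclusion on $Q\cup\{\chi=1\}$, keep $q+Dw\in\mathcal P$ everywhere, and change nothing outside $\operatorname{supp}\chi$.

**Step 1: Loops with zero mean.** Choose a continuous $\kappa:U\to[0,1]$ that equals $0$ on $Q$ and $1$ wherever $q\notin C_s$. Fix a continuous $1$-periodic function $\ell$ with range $[0,1]$, and set
$$
S(x,y)=(1-\kappa(x))s(x)+\kappa(x)\ell(y).
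$$
For every $x$,
$$
0\in\operatorname{conv}\bigcup_yH_{S(x,y)}(q(x)). \tag{3}
$$
If $\kappa(x)=1$, this follows from $q(x)\in\mathcal P$. Otherwise $0\in H_{s(x)}(q(x))$, and $S(x,\cdot)$ takes the value $s(x)$.

Call a pair $(\mu,\eta)$ of smooth $1$-periodic functions *admissible at $x$* if
$$
\mu>0,\qquad \int_0^1\mu=1,\qquad \frac{\eta(y)}{\mu(y)}\in H_{S(x,y)}(q(x))\quad\text{for all }y.
$$
Admissible pairs form a convex set, and each remains admissible near $x$. The set $\Lambda$ of their means $\int_0^1\eta$ is convex. It is also open, because a small constant vector times $\mu$ may be added to $\eta$.

Given $h_0\in H_{S(x,y_0)}(q(x))$, a partition of unity on the circle gives a smooth selection $h(y)\in H_{S(x,y)}(q(x))$ with $h(y_0)=h_0$. Taking $\eta=\mu h$ with $\mu$ concentrated near $y_0$ shows that $h_0\in\overline\Lambda$. Thus $\overline\Lambda$ contains the open convex set in (3), and $0\in\operatorname{int}\overline\Lambda=\Lambda$.

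Choose an admissible pair of zero mean near each $x$. At points of $Q$ choose $(1,0)$, and at other points use neighborhoods that miss $Q$. A partition of unity gives smooth $\mu(x,y),\eta(x,y)$ that are admissible with zero mean at every $x$, with $\eta=0$ on $Q$.

**Step 2: Oscillation.** Let $Y\mapsto y(x,Y)$ be the inverse of $y\mapsto\int_0^y\mu(x,y')\,dy'$. The function
$$
\Psi(x,Y)=\int_0^{y(x,Y)}\eta(x,y')\,dy'
$$
is smooth and $1$-periodic in $Y$. It satisfies $\partial_Y\Psi=h(x,y(x,Y))$, where $h=\eta/\mu$. With $y_N(x)=y(x,N\Phi(x))$, put
$$
w=\frac{\chi}{N\varphi}\Psi(x,N\Phi),\qquad
\tilde s=(1-\chi)s+\chi S(x,y_N).
$$
Uniformly in $x$,
$$
w=O(1/N),\qquad Dw=\chi\,h(x,y_N)\otimes n+O(1/N).
$$
By (2), $q+\chi h(x,y)\otimes n\in\mathcal P$ for all $x,y$. If $x\in Q$ or $\chi(x)=1$, this point also lies in $C_{(1-\chi)s+\chi S(x,y)}$. On $\operatorname{supp}\chi$, these are open conditions holding on compact sets of $(x,y\bmod1)$ that do not depend on $N$. They therefore survive the $O(1/N)$ error for large $N$.

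**Step 3: Globalization.** Choose an open $U'$ with $Z\subset U'\subset\overline{U'}\subset U$. Cover $\overline{U'}$ by sets $\{\chi_k=1\}$, $k\ge1$, for cutoffs as above whose supports are locally finite in $M$. Start with $Q=U\setminus U'$ and treat the patches successively. At stage $k$, use a correction smaller than $2^{-k}\epsilon$, update $q$ and $s$, and add $\{\chi_k=1\}$ to $Q$. Near each point the process stops after finitely many changes, and the union of the supports is closed in $M$. ∎

### B. Graphs of velocity directions

**Definition 3.** A *profile* $a=(a_1,\dots,a_m)$ is a list of closed arcs of the unit circle, each shorter than $180^\circ$. Single points are allowed. Put
$$
C(a)=\{q:\ q_j\cdot e<0\ \text{ for all }j\text{ and all }e\in a_j\}.
$$
A *profile graph* is a finite graph with edges of length one and a profile at each vertex. Repeated profiles and parallel edges are allowed. For a point $g$ of the graph, let $C[g]$ be the intersection of the sets $C(a)$ over the vertices at distance at most $2/3$ from $g$.

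The graph *carries* a continuous map $q:M\to(\mathbb R^2)^m$ if $q(x)\in C[\tau(x)]$ for some continuous map $\tau$ from $M$ to the graph.

The sets $C[g]$ are convex, and $\{(g,q):q\in C[g]\}$ is open.

We only use walks $a^0,\dots,a^L$ in which each union $a_j^{l-1}\cup a_j^l$ lies in an arc shorter than $180^\circ$. The *track of $j$* is the union over $l$ of the shortest such arcs.

**Definition 4 (Capture).** Choose a walk, one of its vertices $a^*$ as the *base*, and an angle $\nu$. Suppose every index $j$ is of one of two kinds.

- *Captured:* its track contains exactly one of $\pm e(\nu)$, and each closed half-circle bounded by $\pm e(\nu)$ contains some $a_j^l$. Let $c_j$ be the one of $\pm e(\nu)$ that is on the track.
- *Passing:* its track contains neither point. Let $c_j=a_j^*$.

A *capture at $\nu$* adds a vertex with profile $c$ and joins it to $a^0$ and to $a^L$.

To picture a capture, arrange the profiles of the walk in thin layers parallel to $e(\nu)$. A plant whose direction swings through $e(\nu)$ is trapped and moves along the layers. The other plants cross the layers and spend most of their travel in the base.

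**Lemma 2.** *Let $\mathcal G'$ be obtained from $\mathcal G$ by a capture. If $\mathcal G'$ carries $q$, then for every $\epsilon>0$ the graph $\mathcal G$ carries $q+Dw$ for some smooth $w$ with $|w|<\epsilon$.*

*Proof.* Let $W:[0,1]\to\mathcal G$ traverse the walk. Use Section IV-A with $n=e(\nu+90)$ and $C_s=C[W(s)]$.

**Step 1: $C(c)\subset\mathcal P$.** Let $q\in C(c)$. Each $H_s(q)$ is a product of intervals. To see that they are nonempty, fix $j$ and let $A$ be the arc contributed to its track by one edge.

If $A$ misses $\pm e(\nu)$, then $n\cdot e$ has a strict constant sign on $A$. Hence $q_j+h_jn$ is negative on $A$ for a suitable $h_j$. Otherwise $j$ is captured and $c_j\in A$. Choose $q'\in\mathbb R^2$ negative on $A$, and scale it positively so that $q'\cdot c_j=q_j\cdot c_j$. Then $q'-q_j\in\mathbb Rn$, as required.

Now choose $h^l$ with $q+h^l\otimes n\in C(a^l)$. At the base we may take $h_j^*=0$ for every passing $j$. Give all vertices of the walk positive weights summing to one, with the weight of the base close to one. A small change in $h_j^*$ then makes the weighted mean zero for each passing $j$.

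For a captured $j$, the half-circle condition allows one $h_j^l$ to be increased without bound and one to be decreased without bound. Its mean can therefore be made zero with the same weights. Thus $q\in\mathcal P$.

**Step 2: Removing the vertex.** Parametrize the two new edges by $d\in[-1,1]$, with $a^0,c,a^L$ at $-1,0,1$. For the map $\tau$ that carries $q$, set
$$
U=\tau^{-1}\{|d|<2/3\},\qquad Z=\tau^{-1}\{|d|\le1/3\}.
$$
On $U$, let $s$ be $(3d+1)/2$ truncated to $[0,1]$. We have $q\in C(c)\subset\mathcal P$ on $U$. On $U\setminus Z$, the point $\tau(x)$ is within $2/3$ of the endpoint $W(s(x))$, so $q\in C_s$ there.

Apply Lemma 1 and extend $w$ by zero. On $U$, replace $\tau$ by $W\circ\tilde s$. Elsewhere keep $\tau$, collapsing what remains of the new edges to $a^0$ and $a^L$. The resulting map is continuous, because $\tilde s=s$ outside a closed subset of $M$ contained in $U$. It shows that $\mathcal G$ carries $q+Dw$. ∎

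## V. Gain-Robust Redesign

In the next theorem one may think of $p=DV$ for a CLF $V$, although $p$ need not be of that form.

**Theorem 3.** *Let $p:M\to\mathbb R^2\setminus\{0\}$ be continuous, with $p=-|p|e(\psi)$ for a bounded continuous function $\psi$. Let $\mathcal K_j=\mathcal K(\sigma_j,I_j)$, $j=1,\dots,m$, be sectors with pairwise disjoint intervals. For every $\epsilon>0$ there are smooth maps $k:M\to\mathbb R^2$ and $w_j:M\to(-\epsilon,\epsilon)$ such that*
$$
(p+Dw_j)\cdot(b_1k_1,b_2k_2)\le-\underline b
\qquad\text{on }M,\ \text{for all }j\text{ and }b\in\mathcal K_j. \tag{4}
$$

*Proof.* For a constant command $k\ne0$, let $A_j(k)$ be the closure of the set of directions of $(k_1,rk_2)$, $r\in I_j$. This arc lies in a closed quadrant. Start with the complete graph on the finitely many *command profiles* $A(k)$ named below. We enlarge it by captures until it carries $(\sigma_jp)_j$, and then undo the captures.

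**Step 1: Reconciling the two signs of $b_2/b_1$.** Let $\langle\alpha,\beta\rangle$ denote a vertex with entry $e(\alpha)$ when $I_j$ is positive and $e(\beta)$ when $I_j$ is negative. We do not identify vertices modulo $360$. For $\alpha\in90\mathbb Z$, the command $e(\alpha)$ has profile $\langle\alpha,-\alpha\rangle$. Include these commands for $|\alpha|\le X$, where $X$ is a large multiple of $90$.

Along the edge from $\langle\alpha,-\alpha\rangle$ to $\langle\alpha+90,-\alpha-90\rangle$, capture at $\alpha+45$ with the first vertex as base. The indices with negative intervals pass, and we obtain an auxiliary vertex with profile $\langle\alpha+45,-\alpha\rangle$.

Along the two new edges, capture at $-\alpha-45$ with the auxiliary vertex as base. Now the indices with positive intervals pass. We obtain $\langle\alpha+45,-\alpha-45\rangle$, joined to both commands. Thus the vertices $\langle\alpha,-\alpha\rangle$ with $\alpha\in45\mathbb Z$ and $|\alpha|\le X$ form a path.

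Next we add every $\langle\alpha,\beta\rangle$ with $\alpha,\beta\in45\mathbb Z$, $\alpha+\beta>0$ and $\alpha,\beta\le X$, by induction on $\alpha+\beta$. Walk from $\langle\alpha-45,\beta\rangle$ to $\langle\alpha,\beta-45\rangle$, directly if $\alpha+\beta=45$, and through $\langle\alpha-45,\beta-45\rangle$ otherwise. The tracks are $[\alpha-45,\alpha]$ and $[\beta-45,\beta]$. Use the following capture.

| $\beta-\alpha \bmod 180$ | $\nu$ | Captured intervals | Base |
|---|---|---|---|
| $0$ | $\alpha$ | all | any |
| $90$ or $135$ | $\alpha$ | positive | $\langle\alpha-45,\beta\rangle$ |
| $45$ | $\beta$ | negative | $\langle\alpha,\beta-45\rangle$ |

Each captured index has a vertex entry equal to one of $\pm e(\nu)$, which lies in both closed half-circles. The other tracks miss $\pm e(\nu)$. The capture is therefore valid and gives $\langle\alpha,\beta\rangle$.

In particular, consecutive diagonal vertices $P_l=\langle45l,45l\rangle$ and $P_{l+1}$, $l\ge0$, are connected by a two-edge *stair* on which every track is $[45l,45l+45]$.

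**Step 2: Separating the sectors.** Number the intervals so that, among those of the same sign, the distance from zero increases with the index. Put $r_l=\inf_{r\in I_l}|r|$. Choose angles with
$$
30<|\nu_1|<\dots<|\nu_m|<45,\qquad \operatorname{sgn}\nu_l=-\sigma_l,
$$
and include the commands
$$
k^l=\big(r_l\cos\nu_l,\ \operatorname{sgn}(I_l)\sin\nu_l\big).
$$
Set $E^0=P_0$. Obtain $E^l$ by capturing at $\nu_l$, with base $E^{l-1}$, along
$$
E^{l-1},\ P_0,\ A(k^l),\ P_0.
$$
For $l=1$, omit the repeated first vertex.

To check this capture, note inductively that every entry of $E^{l-1}$ is a point with angle of modulus less than $|\nu_l|$. All tracks lie in $[-90,90]$ and so miss $-e(\nu_l)$. There are three cases.

- If $I_j$ has the sign of $I_l$ and $j\ge l$, then $A_j(k^l)$ lies between $\nu_l$ and $90\operatorname{sgn}\nu_l$. The entry of $P_0$ is on the other side, so $j$ is captured.
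- If the signs agree and $j<l$, then $\sup_{I_j}|r|<r_l$, because the intervals are disjoint and relatively closed. The track stops short of $\nu_l$, so $j$ passes.
- If the signs differ, $A_j(k^l)$ lies between $0$ and $-90\operatorname{sgn}\nu_l$, so $j$ passes.

Index $j$ is captured for the last time when $l=j$. Hence $E^m$ is adjacent to $P_0$ and has entries $e(\nu_j)$.

**Step 3: Reversing the sectors with $b_1<0$.** We construct a path $F_0,F_1,\dots$ with entries
$$
(F_l)_j=\begin{cases}e(45l-30),&\sigma_j=1,\\ e(45l+135),&\sigma_j=-1,\end{cases} \tag{5}
$$
in which $F_l$ is also adjacent to $P_{l+3}$.

Walk from $E^m$ to $P_0$ and up the stairs to $P_3$. Capture at $-30$ with base $P_3$. For $\sigma_j=1$, the track $[\nu_j,135]$ crosses $-30$ and misses $150$. For $\sigma_j=-1$, the track $[0,135]$ misses both. This gives $F_0$.

Given $F_l$, walk to $P_{l+3}$ and up the stair to $P_{l+4}$. The arcs on the first edge have length $165$ or $0$, so the walk is allowed. Capture at $45l+15$ with base $P_{l+4}$. After subtracting $45l$, the tracks are $[-30,180]$ for $\sigma_j=1$ and $[135,180]$ for $\sigma_j=-1$. The first crosses $15$ and misses $195$, while the second misses both. This gives $F_{l+1}$. The path can be made as long as desired by increasing $X$.

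**Step 4: Recovering the feedback.** Add a multiple of $360$ to $\psi$ so that $\psi\ge0$. Identify the path with an interval, placing $F_l$ at $l$, and take it long enough to contain the range of $\tau=\psi/45$.

If $|\tau-l|\le2/3$, both $45l-30$ and $45l-45$ are within $75^\circ$ of $\psi$. Since $-e(45l+135)=e(45l-45)$, formula (5) gives $(\sigma_jp)_j\in C(F_l)$. The enlarged graph therefore carries $(\sigma_jp)_j$.

Undo the finitely many captures in reverse order by Lemma 2, with corrections whose sum is smaller than $\epsilon$. Writing the $j$th component of this sum as $\sigma_jw_j$, we find that the starting graph carries
$$
q_j=\sigma_j(p+Dw_j).
$$
Thus at each point of $M$ there is a command $k$ with $q\in C(A(k))$. The arcs are compact, so on a neighborhood of that point there is $c>0$ with
$$
q_j\cdot(k_1,rk_2)\le-c\,|(k_1,rk_2)|\le-c\,|k|\min\{1,|r|\}
$$
for all $j$ and $r\in I_j$. Rescale $k$ so that $c|k|=1$. The inequality
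$$
q_j\cdot(k_1,rk_2)\le-\min\{1,|r|\}
$$
is convex in $k$, so a partition of unity gives a smooth $k$ satisfying it on all of $M$. Set $r=b_2/b_1$ and multiply by $|b_1|$ to obtain (4). ∎

## VI. Exact Gain Margin for Parking

**Theorem 4.** *Let $\mathcal S$ be any of the four state spaces. Let $\mathcal B\subset\mathbb R^2$ be nonempty and either compact or a finite union of sectors. The following are equivalent.*

*(a) One static feedback is GAS for every $b\in\mathcal B$.*

*(b) Every $b\in\mathcal B$ has $b_1b_2\ne0$, and no two elements of $\mathcal B$ are opposite.*

*(c) For all $\varepsilon,\lambda>0$ there is a static feedback, smooth on $\mathcal S$, such that for every $b\in\mathcal B$ all solutions exist in $\mathcal S$ for $t\ge0$ and satisfy*
$$
\|\Xi(t)\|\le(1+\varepsilon)\,e^{-\lambda\underline b\,t}\,\|\Xi(0)\|. \tag{6}
$$

*The feedback in (c) can be chosen so that, on each set $\{\|\Xi\|\le r\}$,*
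$$
|v|\le L\rho,\qquad |\omega|\le L\|\Xi\|\qquad\text{for some }L=L(r). \tag{7}
$$

*Proof.* Clearly (c) implies (a), and (a) implies (b) by Theorem 1. Assume (b).

**Step 1: Reduction to sectors.** If $\mathcal B$ is compact, the ratios $b_2/b_1$ for $b_1>0$ and for $b_1<0$ form two disjoint compact subsets of $\mathbb R\setminus\{0\}$. Cover them by finitely many sufficiently short compact intervals. In either case, then, $\mathcal B$ lies in a finite union of sectors without an opposite pair. After merging intersecting intervals that have the same $\sigma$, the intervals are pairwise disjoint.

**Step 2: Coordinates.** For $0<c_0<1$, use a backstepping variable of the type in [1], [4]:
$$
z=\Gamma+c_0\arctan\Delta,\qquad \xi=(\rho,\Delta,z),\qquad R=|\xi|.
$$
The map $\Xi\mapsto\xi$ is a diffeomorphism of $\mathbb R\times\mathcal T$ onto $\mathbb R^3$. Since $|z-\Gamma|\le c_0|\Delta|$,
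$$
R\le(1+c_0)\|\Xi\|,\qquad \|\Xi\|\le(1+c_0)R. \tag{8}
$$
Under a feedback of the form
$$
v=\lambda\rho k_1,\qquad \omega=-\lambda Rk_2/\Gamma'(\gamma), \tag{9}
$$
we have $\dot\xi=\lambda(b_1k_1f+b_2k_2R\mathbf e_3)$, where $\mathbf e_3=(0,0,1)$ and
$$
f=\Big(-\rho\cos\gamma,\ \ \Delta'\sin\gamma,\ \ \Big(\Gamma'+\frac{c_0\Delta'}{1+\Delta^2}\Big)\sin\gamma\Big).
$$
As a function of $\xi$, the field $f$ is smooth on $\mathbb R^3$ and vanishes at zero.

**Step 3: Uniformity at the target.** To keep $k$ bounded as $\rho$ or $R$ tends to zero, we make it periodic in $\ln\rho$ and $\ln R$. Let $M=\mathbb R\times S^2\times(\mathbb R/\mathbb Z)^2$, with points $(R,\zeta,\vartheta_1,\vartheta_2)$, and define
$$
\iota:\mathcal S\to M,\qquad \iota(\Xi)=(R,\ \xi/R,\ \ln\rho,\ \ln R).
$$
On $M$, regard $\rho,\delta,\gamma$ as functions of $\xi=R\zeta$. The quotient $\hat f=f(R\zeta)/R$ extends smoothly across $R=0$. Put $p_1=\zeta\cdot\hat f$ and $p_2=\zeta_3$, and define
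$$
G_1=(Rp_1,\ \hat f-p_1\zeta,\ -\cos\gamma,\ p_1),\qquad
G_2=(Rp_2,\ \mathbf e_3-p_2\zeta,\ 0,\ p_2).
$$
Along solutions,
$$
\frac d{dt}\iota(\Xi)=\lambda(b_1k_1G_1+b_2k_2G_2),\qquad
\frac d{dt}\ln R=\lambda\,p\cdot(b_1k_1,b_2k_2). \tag{10}
$$

The two fields are independent. Indeed, $a_1G_1+a_2G_2=0$ implies $a_1\hat f+a_2\mathbf e_3=0$ and $a_1\cos\gamma=0$. If $a_1\ne0$, then $\cos\gamma=0$. This forces $R\ne0$ and $\hat f_2=\Delta'\sin\gamma/R\ne0$, a contradiction. Hence $a_1=a_2=0$.

Next, $p_2=0$ implies $p_1<0$. For $R\ne0$, the equation $z=0$ gives $|\gamma|\le|\Gamma|<\pi/2$, with $\gamma$ and $\Delta$ of opposite signs. Therefore
$$
R^2p_1=-\rho^2\cos\gamma+\Delta\Delta'\sin\gamma<0.
$$
For $R=0$, linearizing $f$ gives $p_1=-\zeta_1^2-c_0\zeta_2^2<0$. Consequently $p\ne0$, and $-p$ has a continuous argument in $(-180^\circ,180^\circ)$.

**Step 4: Stability.** Choose $c_0$ and $\epsilon$ with $(1+c_0)^2e^{2\epsilon}\le1+\varepsilon$. Apply Theorem 3 and use $k\circ\iota$ in (9). By (4) and (10), the function $V_j=R\,e^{w_j\circ\iota}$ satisfies
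$$
\dot V_j\le-\lambda\underline b\,V_j\qquad\text{for }b\in\mathcal K_j. \tag{11}
$$
Together with (8), this gives (6) for as long as the solution exists.

The subsets $\{0\le R\le\bar R\}$ of $M$ are compact, so $k$ is bounded on them. Since $\Gamma'\ge1$, this proves (7). Along each solution we then have $\rho(t)\ge\rho(0)e^{-L|b_1|t}$. The solution thus stays in a compact subset of $\mathcal S$ on bounded time intervals and exists for all $t\ge0$. ∎

**Example 2 (Maximal margins).** Theorem 4 applies to
$$
\{b_1>0,\ b_2\ne0\}\qquad\text{and to}\qquad\{b_1\ne0,\ b_2>0\}.
$$
Both magnitudes are unknown, together with the sign of the steering or of the drive, respectively. By Theorem 1, no gain vector can be added to either set.

**Example 3 (All four sign patterns).** For each $\eta>0$, Theorem 4 applies to
$$
\{b_1>0,\ 0<|b_2|\le b_1\}\ \cup\ \{b_1<0,\ |b_2|\ge(1+\eta)|b_1|\}.
$$
For $\eta=0$, no static feedback is GAS on this whole set.

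*a) Optimal dependence on the gains.* Suppose any feedback satisfies (7) near the target and is GES for $b$ with constants $K,a$. The bound $\rho(t)\ge\rho(0)e^{-L|b_1|t}$ gives $a\le L|b_1|$. Integrating $\dot\theta=b_2\omega$ gives $|\theta(0)|\le|b_2|LK\|\Xi(0)\|/a$. Taking $\Xi(0)=(s^2,0,s)$ with $s\to0$ yields $a\le LK|b_2|$. Hence $a\le LK\underline b$, so the rate in (6) has the best possible order in the gains.

*b) Varying gains and fixed-time parking.* The functions $V_j$ also handle changes of sign during the motion, and they permit a rescaling in the spirit of [1, Thm. 6].

**Corollary 1.** *Let $\mathcal B$ be a finite union of sectors without an opposite pair, and use the feedback constructed above.*

1. *Let $b(t)$ be measurable and locally bounded. Suppose each $[0,t]$ splits into $J(t)<\infty$ intervals, on each of which $b$ stays in one of these sectors. Then*
$$
\|\Xi(t)\|\le(1+\varepsilon)^{J(t)}\exp\Big(-\lambda\int_0^t\underline b\Big)\|\Xi(0)\|.
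$$
2. *Multiply both inputs by $R^{-1/2}+R^{1/2}$. For each constant $b\in\mathcal B$, the state and the inputs tend to zero at a time no later than $\pi(1+\varepsilon)/(\lambda\underline b)$.*

*Proof.* Inequality (11) holds pointwise in $b$. Applying it on each interval proves 1).

The rescaling in 2) preserves the orbits and gives $\dot V_j\le-\lambda\underline b\,e^{-\epsilon/2}(V_j^{1/2}+V_j^{3/2})$. Hence $2\arctan\sqrt{V_j}$, which lies in $(0,\pi)$, decreases at rate at least $\lambda\underline b\,e^{-\epsilon/2}$. By (7), the rescaled inputs are $O(R^{1/2})$ near the target. ∎

## VII. Conclusion

For compact sets of nonzero gains and for finite unions of sectors, time reversal is the only obstruction to parking by one static feedback. Whenever it is absent, exponential stability is available with overshoot factor arbitrarily close to one. The positive quadrant of [1] is maximal for designs with a common CLF, but static feedback can also tolerate an unknown sign in either actuator.

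These results describe what is achievable, and they do not supply a practical tuning. The general feedback oscillates on nested fine scales, may reverse the vehicle, and assumes exact measurements. We give no quantitative bound on its derivatives or on $L$ in (7), and we do not claim inverse optimality. As in [1], stability is in the polar metric. Nondiagonal input matrices, and gain sets that are neither compact nor finite unions of sectors, are not classified here.
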